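# The Free Lunch in Correlated Cost Functions: Condensation and Optimal Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We average search performance uniformly over all real-valued cost functions having a given mean, variance and correlation $\rho$ between neighboring points. We treat bit strings under bit flips, permutations under swaps, and tours under 2-opt moves. The problem size $N$ tends to infinity, and $\rho$ may lie anywhere from $0$ to within $N^{-2}$ of its largest possible value.

No algorithm that evaluates at most $|\mathcal X|/\mathrm{poly}(N)$ points of the search space $\mathcal X$ can distinguish such a function from a random structured function plus weakly correlated Gaussian noise. The structured function is respectively an additive function, an assignment problem, or a traveling salesman problem. For every budget between $N^8$ and $|\mathcal X|/\mathrm{poly}(N)$ we determine the best cost that any algorithm can find, to within $o(1)$ standard deviations, and give an algorithm that finds it.

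On bit strings, for subexponential budgets in this range, the advantage over random search is asymptotically $\sqrt{2(N\rho-1)_+/\pi}$ standard deviations. It therefore sets in sharply at $\rho=1/N$. On permutations and tours, for fixed $0<\rho<1$, finding the global optimum takes $|\mathcal X|^{1-\rho+o(1)}$ evaluations.

## 1 Introduction

A search algorithm is handed a cost function $f$ on a finite set $\mathcal X$ and must find a point of extreme cost with few evaluations. (We will always maximize.) Wolpert and Macready [20, 21] proved that all algorithms tie when performance is averaged uniformly over $f$. The usual reply to this "no free lunch" (NFL) theorem is that real cost functions are correlated: neighboring points have similar costs. The standard measure of this property is the correlation coefficient $\rho$ between the costs of a random point and a random neighbor [15, 19].

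How much is it worth to know $\rho$? The closing section of [20] asks what happens when the uniform average is restricted to a subset of cost functions, and gives the correlated functions as its example. It also singles out, as the main task left open, turning knowledge about $f$ into an optimal algorithm.

So far the answers have been partial. NFL holds exactly for those classes that are closed under permutations of $\mathcal X$ [13], and constraints involving neighbors generally destroy that closure [9, 17]. Particular algorithms beat random search under particular smoothness assumptions [2, 18]; see [11] for a survey. These results do not say how much correlation is needed, how large the best possible advantage is, or which algorithm attains it. Here we answer all three questions for real-valued costs.

One might expect a typical function with $\rho=1/2$ to have correlations that die out over a few moves, and no large-scale trend. Such functions exist. On strings of $N$ bits, any combination of Walsh functions of order $N/4$ has $\rho=1/2$. But they are atypical. Once $\rho$ passes a small critical value, almost every function acquires its additional correlation by placing variance in the smoothest nonconstant eigenspace of the neighborhood graph. That eigenspace has polynomial dimension, so an algorithm can learn the component lying in it. The rest of the function is noise, on which adaptivity is almost useless. This has three consequences, for the ranges of $\rho$ and of budgets given in the abstract.

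i) *The move operator determines the problem.* For example, fix $0<\rho<1$. Almost every function on tours that has correlation $\rho$ under 2-opt moves is a traveling salesman problem (TSP) plus noise. The TSP carries a fraction $\rho+o(1)$ of the variance.

ii) *One simple algorithm is optimal*, to within $o(1)$ standard deviations of the best cost found. It fits the structured part from random samples and then enumerates points in the fitted order.

iii) *The free lunch can be computed.* On bit strings it begins at $\rho=1/N$. On permutations and tours, a fixed correlation $\rho$ reduces the number of evaluations needed to find the global optimum to $|\mathcal X|^{1-\rho+o(1)}$, and no further.

Section 2 proves the structure theorem for general regular graphs. Section 3 identifies the structured part in our three spaces. Section 4 derives the optimal algorithm, and Section 5 evaluates its performance. Section 6 discusses implications and open questions. Two proofs are deferred to appendices. A first reading can be confined to the theorems and corollaries.

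The mechanism in Section 2 is the condensation that Berlin and Kac found in the spherical model of a ferromagnet [1]. The closest rigorous result we know is Lukkarinen's [10]. It approximates the supercritical lattice model, in Wasserstein distance, by a condensate plus a Gaussian field. Search needs more, because an algorithm chooses where to look and sees exact values. We prove a total variation bound that holds for adaptive algorithms, for nearly exhaustive budgets, and on both sides of the transition. Comparing the densities of a sufficient statistic is a classical device for fixed sets of coordinates [4]. Gaussian random fields have long served as models of cost functions [16]; here Gaussian noise is a conclusion and not an assumption.

As in [20], we count evaluations and ignore all other computation.

## 2 Condensation theorem for correlated cost functions

Let $\mathcal X$ be the vertex set of a connected simple $d$-regular graph, and let $n=|\mathcal X|$. Let $(Af)(x)$ be the average of $f$ over the neighbors of $x$. Write $f\cdot g=\sum_x f(x)g(x)$ and $\|f\|^2=f\cdot f$.

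After shifting and rescaling, $f$ lies in the space $H$ of functions of mean zero and satisfies $\|f\|^2=n$. Costs are thus measured in standard deviations, and the correlation of $f$ is $f\cdot Af/n$. Put
$$S(f)=(\|f\|^2,\ f\cdot Af).$$

Our prior $P_\rho$ is the uniform distribution on $H$ conditioned on $S(f)=(n,\rho n)$. That is, it is the weak limit of normalized Lebesgue measure on $\{f\in H: S(f)\in\text{a box}\}$ as the box shrinks to that point. (The proof below shows that the limit exists.) Without the constraint on the correlation, the prior would be invariant under permutations of $\mathcal X$, and NFL would hold exactly.

An algorithm is any measurable rule, possibly randomized, for choosing the next point from the points and exact costs seen so far. We call that list of points and costs its *record*, $T$.

Let $t_1>t_2$ be the two largest distinct eigenvalues of $A$ on $H$, so that $t_1$ is the largest possible correlation. Let $U$ be the eigenspace of $t_1$, let $D=\dim U$, and let $U^\perp$ be its complement in $H$. The *condensate* of $f$ is its orthogonal projection $\varphi$ onto $U$.

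For $z\ge t_1$, let $r(z)$ be the average of the eigenvalues $t$ of $A$ on $U^\perp$, counted with multiplicity and weighted by $1/(z-t)$. The *critical correlation* is
$$\rho_c=r(t_1).$$

The same weighted average taken over all of $H$ decreases from $t_1$ to $-1/(n-1)$ as $z$ runs from $t_1$ to $\infty$. So for $0\le\rho<t_1$ there is a unique $z>t_1$ at which it equals $\rho$. With this $z$, define
$$g(t)=\frac{n}{n-1}\,\frac{z-\rho}{z-t},\qquad \delta=\frac{D\,g(t_1)}{n}.$$
Then, with traces taken over $H$,
$$\operatorname{tr}g(A)=n,\qquad \operatorname{tr}Ag(A)=\rho n. \tag{1}$$
Finally, the *noise* $\eta$ is the centered Gaussian vector in $U^\perp$ with covariance $g(A)$.

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $0\le\rho<t_1$. Suppose that $L\ge2$ is an upper bound for $d$, $D$, $\ln n$, $(t_1-t_2)^{-1}$ and $(t_1-\rho)^{-1}$, and that $n\ge L^C$. Let $f$ be drawn from $P_\rho$.

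i) The direction of $\varphi$ is uniform in $U$ and independent of its length. With probability at least $1-1/n$,
$$\Big|\frac{\|\varphi\|^2}{n}-\delta\Big|\le \frac{L^C}{\sqrt n}.\qquad\text{Moreover,}\qquad \Big|\delta-\frac{(\rho-\rho_c)_+}{t_1-\rho_c}\Big|\le \frac{L^C}{\sqrt n}. \tag{2}$$

ii) Consider any algorithm making $m\ge1$ evaluations, even one that is told $\varphi$ in advance. Run it on $f$, or else on $\varphi+\eta$ with $\eta$ independent of $\varphi$. The two resulting distributions of $(\varphi,T)$ differ in total variation by at most $L^C\sqrt{m/n}$.

### 2.1 Proof of the theorem

The idea is that $P_\rho$ is a Gaussian measure conditioned on two numbers, and that $m\ll n$ evaluations say almost nothing about those numbers.

Throughout, $\Lambda$ denotes a power of $L$ whose exponent is an absolute constant that may change from line to line. We fix the algorithm's random choices. We may assume $m\le n/\Lambda$, since otherwise (ii) is trivial.

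Let $G$ be the centered Gaussian measure on $H$ with covariance $g(A)$. Its density is a continuous function of $S(f)$, so it can replace Lebesgue measure in the definition of $P_\rho$. Under $G$ we have $f=\varphi+\eta$ with independent summands.

Write $\eta=g(A)^{1/2}w$, with $w$ standard Gaussian in $U^\perp$. Given $\varphi$, each evaluation reveals a linear functional of $w$. Orthonormalize these functionals to get $e_1,\dots,e_m$, with $e_k=0$ if the $k$th is redundant. Each $e_k$ is determined by the earlier data. By induction, for nonzero $e_k$ the value $e_k\cdot w$ is standard normal given the past. Given $T$, the vector $w$ equals $\Pi w$ plus a standard Gaussian on the kernel of $\Pi$, where $\Pi$ projects onto the span of the $e_k$.

**Step 1: conditional densities.** For $\theta\in\mathbb R^2$ we have
$$\theta\cdot S(\eta)=w\cdot M_\theta w,\qquad M_\theta=g(A)(\theta_1+\theta_2A).$$
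On $U^\perp$ the eigenvalues of $g(A)$ lie in $[1/(2L),2L]$, so $\|M_\theta\|\le3L|\theta|$.

The $n$ eigenvalues of $A$ lie in $[-1,1]$, and have mean $0$ and mean square $1/d$. Their positive and negative parts therefore each have mean at least $1/(2d)$. So at least $n/(4d)$ eigenvalues are $\ge1/(4d)$, and at least $n/(4d)$ are $\le-1/(4d)$. On one of these two groups, $\theta_1$ and $\theta_2t$ have the same sign.

It follows that $M_\theta$ has at least $n/(4d)-D-1$ eigenvalues of one sign and of size at least $|\theta|/(8L^2)$. By interlacing, its compression to the kernel of $\Pi$ has at least $n/(8L)$ such eigenvalues. For standard normal $Z$ and real $\lambda,b$ we have $|Ee^{i\lambda Z^2+ibZ}|\le(1+4\lambda^2)^{-1/4}$. Hence, for every vector $\xi$,
$$\Big|E_G\big[e^{i\xi\cdot\eta+i\theta\cdot S(\eta)}\,\big|\,\varphi,T\big]\Big|\le\Big(1+\frac{|\theta|^2}{16L^4}\Big)^{-n/(32L)}. \tag{3}$$
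The same holds for every initial part of the record, including the empty one.

The right side of Eq. (3) has integral at most $\Lambda/n$. For a suitable $\theta_0=\Lambda/\sqrt n$, the region $|\theta|>\theta_0$ contributes at most $n^{-2}$. By Fourier inversion, $S(\eta)$ has a density $p(y)$ and a conditional density $p(y\mid\varphi,T)$. Both are at most $\Lambda/n$, and both are 1-Lipschitz in $y$.

Eq. (3) also lets us condition on an exact value of $S$. For any of these Gaussian measures, consider
$$(2\pi)^{-2}\int E\,e^{i\xi\cdot\eta+i\theta\cdot(S(\eta)-y)}\,d\theta$$
as a function of $\xi$. By Lévy's continuity theorem it is the Fourier transform of a finite measure. That measure is the weak limit of the Gaussian restricted to $\{S\in\text{a small box around }y\}$, divided by the area of the box. By Fubini's theorem this construction commutes with mixing. We may therefore disintegrate it, first over $\varphi$ and then one evaluation at a time.

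Put $s=\|\varphi\|^2$ and $\bar y=E\,S(\eta)$. By Eq. (1), the condition $S(f)=(n,\rho n)$ says that $S(\eta)$ equals
$$y_s=\bar y-(s-n\delta)(1,t_1).$$
So, relative to the distribution of $(\varphi,T)$ under $G$, the two distributions in (ii) have densities
$$\frac{p(y_s\mid\varphi,T)}{\mathcal Z}\quad\text{and}\quad\frac{p(y_s)}{\mathcal Z},\qquad\text{where }\mathcal Z=E_G\,p(y_s). \tag{4}$$
The second density depends on $\varphi$ only through $s$. This gives the claim about the direction of $\varphi$.

**Step 2: the record hardly changes the density.** Fix $\varphi$ and $\theta$. Let $\psi_k$ be the conditional expectation of $e^{iw\cdot M_\theta w}$ after $k$ evaluations. The Gaussian Poincaré inequality, applied in the single variable $e_k\cdot w$, gives
$$E|\psi_k-\psi_{k-1}|^2\le4E(e_k\cdot M_\theta w)^2.$$
Since $\psi_k$ is a martingale,
$$E|\psi_m-\psi_0|^2\le4E\|\Pi M_\theta w\|^2=4E\|\Pi M_\theta\Pi w\|^2+4E\|\Pi M_\theta(I-\Pi)\|_{\rm HS}^2\le8m\|M_\theta\|^2.$$
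Here HS denotes the Hilbert–Schmidt norm, and we used $E\|\Pi w\|^2\le m$. Now invert the Fourier transform, using this bound for $|\theta|\le\theta_0$ and Eq. (3) elsewhere. The result is
$$E_G\Big[\sup_y|p(y\mid\varphi,T)-p(y)|\ \Big|\ \varphi\Big]\le\Lambda\sqrt m\;n^{-3/2}. \tag{5}$$

**Step 3: the normalization.** For $|\theta|\le\theta_0$, expanding the logarithm of $\psi_0=\det(I-2iM_\theta)^{-1/2}$ gives
$$\ln\psi_0=i\theta\cdot\bar y-\operatorname{tr}M_\theta^2+O(\Lambda/\sqrt n).$$
By Step 1, the quadratic form $\operatorname{tr}M_\theta^2$ lies between $n|\theta|^2/\Lambda$ and $\Lambda n|\theta|^2$. Thus $p$ is uniformly within $\Lambda n^{-3/2}$ of the corresponding Gaussian density. In particular,
$$p(y)\ge1/(\Lambda n)\quad\text{when }|y-\bar y|\le\sqrt n/\Lambda.$$

Far from $\bar y$, Bernstein's inequality gives $G(|S(\eta)-\bar y|\ge\Lambda\sqrt n)\le n^{-20}$. Being 1-Lipschitz, $p$ puts mass at least $\pi p(y)^3/8$ within distance 1 of $y$. So
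$$p(y)\le n^{-5}\quad\text{when }|y-\bar y|\ge\Lambda\sqrt n.$$

Let $W$ be the event $|s-n\delta|\le\Lambda\sqrt n$, with this last $\Lambda$. Under $G$ we have $s=n\delta\chi^2_D/D$. The probability that $|\chi_D^2-D|\le h$ is within absolute constant factors of $\min(1,h/\sqrt D)$. So $G(W)=\Omega(n^{-1/2})$, and narrowing the window to $\sqrt n/\Lambda$ loses at most another factor $\Lambda$. Consequently
$$\mathcal Z\ge G(W)/(\Lambda n)\ge n^{-2}. \tag{6}$$

**Step 4: conclusion.** We now have $P_\rho(W^c)\le n^{-5}/\mathcal Z\le n^{-3}$, which is the first bound in Eq. (2). By Eqs. (4)–(6), the total variation distance in (ii) is at most
$$n^{-3}+G(W)\,\Lambda\sqrt m\,n^{-3/2}/\mathcal Z\le\Lambda\sqrt{m/n}.$$

It remains to locate $\delta$. Eq. (1) gives $\rho=\delta t_1+(1-\delta)r(z)$, that is,
$$\delta=\frac{\rho-r(z)}{t_1-r(z)}.$$
The function $r$ is nonincreasing and $\Lambda$-Lipschitz, and $t_1-r\ge1/L$. Hence $\delta\ge(\rho-\rho_c)_+/(t_1-\rho_c)$, and the difference is at most $\Lambda/\sqrt n$ if $z-t_1\le n^{-1/2}$. If $z-t_1>n^{-1/2}$, then $\delta=Dg(t_1)/n$ is itself at most $\Lambda/\sqrt n$. QED.

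We record one by-product. The first density in Eq. (4) is at most $\Lambda/G(W)$. Taking $m=1$, for any point $x$ chosen as a function of $\varphi$ and any $b\ge0$,
$$P_\rho\big(W\text{ and }f(x)-\varphi(x)\ge\sigma b\big)\le\Lambda e^{-b^2/2}, \tag{7}$$
where $\sigma^2$ is the largest variance of a coordinate of $\eta$.

## 3 Bit strings, permutations and tours

From now on $\mathcal X$ is one of the following three spaces. A 2-opt move deletes two disjoint edges of a tour and reconnects the two pieces in the other way.

| Space | Move | $n$ | $d$ | $t_1$ | $U$, after subtracting means |
|---|---|---|---|---|---|
| $\{-1,+1\}^N$ | flip a bit | $2^N$ | $N$ | $1-2/N$ | additive costs $\sum_i\omega_ix_i$ |
| permutations $\pi$ | swap two entries | $N!$ | $N(N-1)/2$ | $1-N/d$ | assignment costs $\sum_i\omega_{i,\pi(i)}$ |
| tours of $N$ cities | 2-opt | $(N-1)!/2$ | $N(N-3)/2$ | $1-(N-1)/d$ | TSP costs $\sum_{e\in x}\omega_e$ |

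**Theorem 2:** For all sufficiently large $N$, the last two columns of the table are correct. In each case $D\le N^2$ and $t_1-t_2\ge1/(3N)$.

The first row is the Walsh decomposition, whose eigenvalues are $1-2k/N$.

The second row follows from Diaconis and Shahshahani [6]. They show that $d(I-A)$ acts as a scalar on the isotypic component of each partition of $N$. The scalar increases as the partition decreases in dominance order, and equals $k(N-k+1)$ for the partition $(N-k,k)$. The component of $(N-1,1)$ consists of the centered assignment costs.

For the third row, Grover showed that TSP costs are eigenfunctions [8]. Chung and Tobin found the spectral gap of the closely related substring reversal graph [3]. We also need to know that the eigenspace contains nothing else, and that the next eigenvalue is well separated. This is proven in Appendix A.

For the rest of the paper we assume
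$$0\le\rho\le t_1-N^{-2},$$
where $\rho$ may depend on $N$. Theorem 1 then applies with $L=N^2$. Limits are taken as $N\to\infty$. For random quantities, $o(\cdot)$ refers to convergence in probability. Put $\sigma^2=1-\delta$.

**Lemma 1 (the noise):** Every $\eta(x)$ has variance $\sigma^2$. We can write $\eta=\eta'+\eta''$, with independent Gaussian summands, so that:

i) $\max_x|\eta''(x)|=o(1)$;

ii) the covariance matrix of $\eta'$ has operator norm at most $3\sigma^2$;

iii) each entry of that matrix is within $O(\sigma^2/N)$ of the corresponding entry of $\sigma^2I$.

Furthermore $\rho_c=O(1/N)$, and on bit strings $\rho_c=1/N+O(N^{-2})$.

**Proof:** The graphs are vertex-transitive, so the variance is $\sigma^2$ by Eq. (1).

Run a random walk for $2j$ steps, with $j$ fixed. Count the bits, entries or edges of the current point that differ from those of the starting point. One move changes this count by at most 1, 2 or 2 respectively. It increases the count by exactly that amount, except with probability $O(1/N)$. A return to the start needs at least $j$ exceptional moves. Writing $\langle\cdot\rangle$ for the average over all eigenvalues of $A$, we get
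$$\langle t^{2j}\rangle=A^{2j}(x,x)=O_j(N^{-j}). \tag{8}$$
In particular, the fraction of eigenvalues with $|t|>1/2$ is smaller than any inverse power of $N$.

On $U^\perp$ we have $g(t)/g(0)=z/(z-t)=O(N)$. For $|t|\le1/2$ this ratio is $1+t/z+O(t^2)$. So the covariance of $\eta$, as an operator on all functions, is $g(0)(I+A/z+R(A))$ for a function $R$ with $\langle R^2\rangle=O(N^{-2})$. By transitivity every row of $R(A)$ has squared norm $\langle R^2\rangle$. Hence all entries of $A/z+R(A)$ are $O(1/N)$, and $\sigma^2=g(0)(1+O(1/N))$.

Let $\eta''$ be the part of $\eta$ belonging to eigenvalues above $1/2$. Its variance at each point is $O(\sigma^2N^{-10})$. This gives (i) by a union bound, and also (iii). Claim (ii) holds because $z/(z-1/2)\le2+o(1)$.

Finally, $\rho_c$ is an average with weights proportional to $1/(1-t/t_1)$. By Eq. (8), the eigenvalues with $|t|>1/2$ are negligible in it. Expanding the weights, and using $\langle t\rangle=0$, gives $\rho_c=O(1/N)$. On bit strings $\langle t^2\rangle=1/N$, $\langle t^3\rangle=0$ and $\langle t^4\rangle=O(N^{-2})$, which gives the sharper value. QED.

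Now let $u=\sqrt n\,\varphi/\|\varphi\|$ be the standardized condensate. By transitivity, every $v\in U$ satisfies
$$\max_x v(x)^2\le D\|v\|^2/n. \tag{9}$$
So Eq. (2) implies that $\varphi=\sqrt\delta\,u+o(1)$ uniformly on $\mathcal X$. List the values of $u$ as $u_{(1)}\ge u_{(2)}\ge\cdots$, and call a point's place in this list its *rank*.

We describe these values by a profile $q$ on $[0,1]$. On permutations and tours, put
$$q(s)=\sqrt{1-s}.$$
On bit strings, with $Z$ standard normal and $0\le\beta\le\infty$, put
$$\lambda(\beta)=E[Z\tanh\beta Z],\qquad h(\beta)=E[\ln(2\cosh\beta Z)]-\beta\lambda(\beta),\qquad q\Big(\frac{h(\beta)}{\ln2}\Big)=\frac{\lambda(\beta)}{\sqrt{2\ln2}}.$$
Here $h(\infty)=0$, $\lambda(\infty)=\sqrt{2/\pi}$ and $dh/d\lambda=-\beta$. In all three cases $q$ is continuous, concave and strictly decreasing, with $q(1)=0$.

**Lemma 2 (the condensate):** We have $u_{(1)}-u_{(N^8)}=o(1)$. For each fixed $0\le s<1$,
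$$u_{(\lceil n^s\rceil)}=(q(s)+o(1))\sqrt{2\ln n}.$$

This is proven in Appendix B. By monotonicity, the convergence is uniform for $s$ bounded away from 1.

## 4 The optimal search algorithm

Let $\kappa(x,y)$ be $n$ times the matrix of the orthogonal projection onto $U$. The following algorithm does not need to know $\rho$.

**Fit and enumerate.** Evaluate $m_0=N^5$ independent uniform points $x_i$, and form
$$\hat\varphi(x)=\frac1{m_0}\sum_i f(x_i)\,\kappa(x_i,x).$$
Then evaluate the $m-m_0$ points at which $\hat\varphi$ is largest.

The $j$ points of best rank all have condensate at least about $\sqrt\delta\,u_{(j)}$. The largest noise among them is about $\sigma\sqrt{2\ln j}$. This suggests the quantity
$$B(m)=\max_{1\le j\le m}\Big[\sqrt\delta\,u_{(j)}+\sigma\sqrt{2\ln j}\Big]. \tag{10}$$

**Theorem 3:** There is an absolute constant $C$ such that the following holds in each of the three spaces. Let $0\le\rho\le t_1-N^{-2}$ and $N^8\le m\le n/N^C$, and draw $f$ from $P_\rho$.

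i) The best cost found by any algorithm in $m$ evaluations is at most $B(m)+o(1)$. This holds even if the algorithm is told $\varphi$.

ii) The best cost found by fit and enumerate is $B(m)+o(1)$.

By Theorem 1, it suffices to prove both statements for the cost function $\varphi+\eta$.

### 4.1 Proof that no algorithm does better

We first show that adaptivity is of little use against the noise.

**Lemma 3:** Let $\zeta$ be a centered Gaussian field on a finite set. Suppose its variances are at most 1 and its covariance matrix $\Sigma$ has operator norm at most $K$. For $b\ge2$, the probability that an algorithm making $m$ evaluations sees a value of at least $b$ is at most $2Kmb^2e^{-b^2/2}$.

**Proof:** Let $\mu(x)=E[\zeta(x)\mid T]$ and $v(x)=\operatorname{Var}\zeta(x)-\operatorname{Var}(\zeta(x)\mid T)$, so that $0\le v(x)\le1$. As in Section 2.1, the conditional distribution of $\zeta$ is Gaussian. Its covariance is $\Sigma-\Sigma^{1/2}\Pi\Sigma^{1/2}$, where $\Pi$ is a projection of rank at most $m$. Therefore
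$$\sum_xv(x)\le Km. \tag{11}$$
Computing $E\cosh b\zeta(x)$ by conditioning on $T$ gives $E[\cosh(b\mu(x))\,e^{-b^2v(x)/2}]=1$. Hence
$$E\sum_x\big(\cosh b\mu(x)-1\big)e^{-b^2v(x)/2}=E\sum_x\big(1-e^{-b^2v(x)/2}\big)\le Kmb^2/2.$$
All terms on the left are nonnegative. An evaluated point has $\mu(x)=\zeta(x)$. If that value is at least $b$, its term is at least $(\cosh b^2-1)e^{-b^2/2}\ge e^{b^2/2}/4$. Markov's inequality finishes the proof. QED.

Condition on $\varphi$ and divide the points into three groups by rank. Put
$$b_j=\sqrt{2\ln j+4\ln\ln j},$$
so that $b_j=\sqrt{2\ln j}+o(1)$ uniformly for $j\ge N^8$.

*Ranks at most $N^8$.* By a union bound, the noise at all these points is at most $\sigma b_{N^8}$, with probability tending to 1. By Lemma 2, their costs are at most the term $j=N^8$ of Eq. (10), plus $o(1)$.

*Ranks $j$ with $N^8<j\le m$.* The noise at rank $j$ exceeds $\sigma b_j$ with probability at most $1/(j\ln^2j)$. These probabilities sum to $o(1)$. So each of these costs is at most the corresponding term of Eq. (10), plus $o(1)$.

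*Ranks above $m$.* Here $u\le u_{(m)}$. Reveal $\eta''$ to the algorithm and apply Lemma 3 to $\eta'/\sigma$, with $K=3$ and $b=b_m$. Except with probability $O(1/\ln m)$, every evaluated point has $\eta'\le\sigma b_m$. So every evaluated cost in this group is at most the term $j=m$ of Eq. (10), plus $o(1)$.

This proves (i).

### 4.2 Proof that the bound is attained

For any fixed standardized $f$, the estimate $\hat\varphi$ has expectation $\varphi$. Since $\|\kappa(x,\cdot)\|^2=nD$, we have $E\|\hat\varphi-\varphi\|^2\le nD/m_0$. By Eq. (9),
$$E\max_x|\hat\varphi(x)-\varphi(x)|^2\le D^2/m_0\le1/N. \tag{12}$$
So $\hat\varphi=\varphi+o(1)$ uniformly. By Theorem 1, this is also true when the algorithm is run on $\varphi+\eta$.

We will use a consequence of Slepian's inequality [14]. The maximum of $J$ jointly Gaussian standard normals, with correlations at most $c\ge0$, stochastically dominates $\sqrt{1-c}\,\max_{i\le J}Z_i+\sqrt c\,Z_0$. Here the $Z_i$ are independent standard normals. Since $\sqrt{\ln n}=o(N)$, this yields the following.

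($*$) Let $J\le n$ tend to infinity. If $J$ centered jointly Gaussian variables have a covariance matrix whose entries are within $O(\sigma^2/N)$ of those of $\sigma^2I$, then their maximum is at least $\sigma\sqrt{2\ln J}-o(1)$.

Condition on $\varphi$, on $\eta''$, and on the first $m_0$ evaluations. By Lemma 2, some $j$ with $N^8\le j\le m$ attains the maximum in Eq. (10) to within $o(1)$. The algorithm evaluates the $\lceil j/2\rceil$ points with the largest $\hat\varphi$. At each of them, $\varphi\ge\sqrt\delta\,u_{(j)}-o(1)$.

Let $\mu(x)$ and $v(x)$ be the conditional mean of $\eta'(x)$ and the reduction in its variance. By Eq. (11),
$$E\sum_x\mu(x)^2=E\sum_xv(x)\le3\sigma^2N^5.$$
So, with probability tending to 1, at most $N^7$ points have $\mu(x)^2>\sigma^2/N$ or $v(x)>\sigma^2/N$. Discarding them leaves at least $j/4$ of our points.

Conditioning changes the covariance of two remaining points by at most $\sqrt{v(x)v(y)}\le\sigma^2/N$. By Lemma 1 and ($*$), the noise at one of them is at least
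$$\sigma\sqrt{2\ln(j/4)}-o(1)=\sigma\sqrt{2\ln j}-o(1).$$
That point has cost at least $B(m)-o(1)$. QED.

## 5 The size of the free lunch

### 5.1 A sharp threshold on bit strings

Our benchmark is random search, which evaluates $m$ independent uniform points. Let $\Delta$ be the best cost found by fit and enumerate, minus the best cost found by random search with the same budget. By Theorem 3, no algorithm improves on $\Delta$ by more than $o(1)$.

**Corollary 1:** On bit strings, let $0\le\rho\le t_1-N^{-2}$ and $N^8\le m\le2^{o(N)}$. Then
$$\Delta=(1+o(1))\sqrt{\frac{2(N\rho-1)_+}{\pi}}+o(1). \tag{13}$$
If $N\rho\le1+o(1)$, then $\Delta=o(1)$ for every budget allowed in Theorem 3.

**Proof:** By Lemma 2, $u_{(j)}=(1+o(1))\sqrt{2N/\pi}$ uniformly for $j\le m$. Also,
$$(1-\sigma)\sqrt{2\ln m}\le\delta\sqrt{2\ln m}=o(\sqrt{\delta N}).$$
Therefore
$$B(m)=\sqrt{2\ln m}+(1+o(1))\sqrt{2\delta N/\pi}.$$

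Now run random search on $\varphi+\eta$. Given $\varphi$, the cost of a uniform point is subgaussian with variance parameter $\|\varphi\|^2/n+\sigma^2=1+o(1/N)$. So the best cost is at most $\sqrt{2\ln m}+o(1)$.

In the other direction, $\varphi(-x)=-\varphi(x)$. So with probability tending to 1, at least $m/4$ distinct sampled points have $\varphi\ge0$. By ($*$), the best cost is at least $\sigma\sqrt{2\ln m}-o(1)$.

Together these give $\Delta=(1+o(1))\sqrt{2\delta N/\pi}+o(1)$. By Eq. (2) and Lemma 1,
$$\delta N=(1+o(1))(N\rho-1)_++o(1),$$
which proves Eq. (13).

If $N\rho\le1+o(1)$, then $\delta N\to0$, and $\max|\varphi|=o(1)$ by Eq. (9). For every allowed $m$, both $B(m)$ and the best cost of random search are then $\sqrt{2\ln m}+o(1)$. QED.

So when performance is the best cost found, NFL survives to within $o(1)$ standard deviations up to $\rho=1/N$. At $\rho=2/N$ the advantage is already about $0.8$ standard deviations. At any fixed $0<\rho<1$ it is of order $\sqrt N$.

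### 5.2 Exponential budgets and the global optimum

Now fix $0<\rho<1$, so that $\delta\to\rho$. Define
$$F(s)=\sqrt\rho\;q(s)+\sqrt{(1-\rho)s},\qquad0\le s\le1.$$
This function is strictly concave, and differentiation shows that its maximizer $\gamma^*$ is interior.

On permutations and tours,
$$\gamma^*=1-\rho,\qquad F(\gamma^*)=1.$$
On bit strings, $\gamma^*=h(\beta)/\ln2$, where $\beta$ is the unique positive solution of $2\rho\,h(\beta)=(1-\rho)\beta^2$.

**Corollary 2:** Fix $0<\rho<1$, and draw $f$ from $P_\rho$ on any of the three spaces.

i) For fixed $0<\gamma<1$, the best cost that can be found with $n^\gamma$ evaluations is
$$\big(F(\min(\gamma,\gamma^*))+o(1)\big)\sqrt{2\ln n}.$$

ii) If $\gamma^*<\gamma<1$, fit and enumerate evaluates the global maximizer of $f$ with probability tending to 1.

iii) If $0<\gamma<\gamma^*$, there is a $c>0$ such that, for every algorithm, the best cost found is at most $(1-c)\max f$ with probability tending to 1.

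**Proof:** Part (i) follows by substituting Lemma 2 into Theorem 3. It implies that
$$\max f\ge(F(\gamma^*)-o(1))\sqrt{2\ln n},$$
and hence also (iii).

For (ii), apply Eq. (7) to the point of rank $j$, with $b^2=2\ln j+C'\ln N$ and $C'$ a large constant. The resulting probabilities sum over $j$ to $o(1)$. So with probability tending to 1, for every $j$ the cost at rank $j$ is at most
$$\sqrt\delta\,u_{(j)}+\sigma\sqrt{2\ln j}+o(\sqrt{\ln n}).$$

Choose $\gamma^*<\gamma'<\gamma$. By Lemma 2 and the monotonicity of $u_{(j)}$, every point of rank above $n^{\gamma'}$ has cost at most $(F(\gamma')+o(1))\sqrt{2\ln n}$. This is less than $\max f$, so the maximizer has rank at most $n^{\gamma'}$.

The condensate at rank $n^{\gamma'}$ exceeds the condensate at rank $n^\gamma/2$ by an amount of order $\sqrt{\ln n}$. By Eq. (12), the maximizer is therefore among the $n^\gamma/2$ points with the largest $\hat\varphi$. All of these are evaluated. QED.

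For example, a correlation of $1/2$ on tours allows the optimum to be found in about $\sqrt{|\mathcal X|}$ evaluations. No algorithm achieves a smaller exponent.

## 6 Discussion and Future Work

### 6.1 Discussion

Wolpert and Macready argued that an algorithm can be justified only by naming a prior and showing that the algorithm matches it [20]. We have carried out this procedure for the prior that adds a single measured number, $\rho$, to the uniform average.

That number implies more than it appears to. Correlation is a statement about neighboring points, and is usually offered as a reason to search locally. Yet above the critical value, its main consequence under the uniform average is global. The optimal algorithm makes no local moves at all, and uses the neighborhood graph only to decide which model to fit.

The result also gives a new status to a familiar model. On bit strings, an additive function plus independent noise is known in evolutionary biology as a Rough Mount Fuji landscape [12]. For versions of that model, Friedrich et al. [7] prove that the compact genetic algorithm makes large progress, and that simple hill-climbers can stall. Such landscapes are usually chosen for convenience. Theorem 1 shows that, apart from correlations of order $1/N$ in the noise, this form describes the typical function with a given fixed correlation.

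We do not claim that real problems are typical under $P_\rho$. The theorems measure the value of knowing $\rho$ and nothing else. Also, equality of best costs to within $o(1)$ does not exclude modest savings in the number of evaluations needed to reach a given cost.

### 6.2 Future work

Our costs are real numbers, and only their mean and variance are prescribed. We have not treated a fixed finite set of cost values, or a prescribed histogram. In those cases the reference measure is no longer Gaussian, and the structured part may be different.

One can also prescribe correlations at several distances. It would be useful to know which such measurements leave a condensate that can be learned with a polynomial budget.

Finally, the lower limit $N^8$ in Theorem 3 was chosen for convenience. At budgets comparable to $D$, learning the condensate and exploiting it can no longer be separated. Our results do not determine the optimal algorithm in that range.

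## References

[1] T.H. Berlin, M. Kac, The spherical model of a ferromagnet, *Phys. Rev.* **86**, 821–835 (1952).

[2] S. Christensen, F. Oppacher, What can we learn from no free lunch?, *Proc. GECCO*, 1219–1226 (2001).

[3] F. Chung, J. Tobin, The spectral gap of graphs arising from substring reversals, *Electron. J. Combin.* **24**(3), P3.4 (2017).

[4] P. Diaconis, D. Freedman, Conditional limit theorems for exponential families and finite versions of de Finetti's theorem, *J. Theoret. Probab.* **1**, 381–410 (1988).

[5] P. Diaconis, L. Saloff-Coste, Comparison techniques for random walk on finite groups, *Ann. Probab.* **21**, 2131–2156 (1993).

[6] P. Diaconis, M. Shahshahani, Generating a random permutation with random transpositions, *Z. Wahrsch. Verw. Gebiete* **57**, 159–179 (1981).

[7] T. Friedrich, T. Kötzing, F. Neumann, A. Radhakrishnan, Theoretical study of optimizing rugged landscapes with the cGA, arXiv:2211.13801 (2022).

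[8] L.K. Grover, Local search and the local structure of NP-complete problems, *Oper. Res. Lett.* **12**, 235–243 (1992).

[9] C. Igel, M. Toussaint, On classes of functions for which no free lunch results hold, *Inform. Process. Lett.* **86**, 317–321 (2003).

[10] J. Lukkarinen, Multi-state condensation in Berlin–Kac spherical models, arXiv:1806.01806 (2018).

[11] J. McDermott, When and why metaheuristics researchers can ignore "no free lunch" theorems, arXiv:1906.03280 (2019).

[12] J. Neidhart, I.G. Szendro, J. Krug, Adaptation in tunably rugged fitness landscapes: the Rough Mount Fuji model, *Genetics* **198**, 699–721 (2014).

[13] C. Schumacher, M.D. Vose, L.D. Whitley, The no free lunch and problem description length, *Proc. GECCO*, 565–570 (2001).

[14] D. Slepian, The one-sided barrier problem for Gaussian noise, *Bell System Tech. J.* **41**, 463–501 (1962).

[15] P.F. Stadler, Landscapes and their correlation functions, *J. Math. Chem.* **20**, 1–45 (1996).

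[16] P.F. Stadler, R. Happel, Random field models for fitness landscapes, *J. Math. Biol.* **38**, 435–478 (1999).

[17] M.J. Streeter, Two broad classes of functions for which a no free lunch result does not hold, *Proc. GECCO* (2003).

[18] M. Wallace, A. Aleti, The neighbours' similar fitness property for local search, arXiv:2001.02872 (2020).

[19] E. Weinberger, Correlated and uncorrelated fitness landscapes and how to tell the difference, *Biol. Cybern.* **63**, 325–336 (1990).

[20] D.H. Wolpert, W.G. Macready, *No Free Lunch Theorems for Search*, Technical Report SFI-TR-95-02-010, Santa Fe Institute (1995).

[21] D.H. Wolpert, W.G. Macready, No free lunch theorems for optimization, *IEEE Trans. Evol. Comput.* **1**, 67–82 (1997).

## A Proof related to the smoothest functions on tours

Let $\mathcal L=d(I-A)$ be the Laplacian of the 2-opt graph. An edge $e$ of a tour is removed by $N-3$ moves, and an absent edge is inserted by exactly two. So the indicator of $e$ satisfies
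$$\mathcal L1_e=(N-1)1_e-2,$$
and centered TSP costs have eigenvalue $N-1$.

We will show that, for large $N$, every eigenfunction with eigenvalue below $1.2N$ is a TSP cost. (Constants count as TSP costs.) This proves the third row of Theorem 2. We use path comparisons in the manner of [5].

**1) Reduction to four cities.** View a function $v$ on tours as a function on arrangements of the cities around a circle of $N$ positions. It is invariant under rotations and reflections. For an arc $I$ of positions, let $\nabla_Iv(x)$ be the change in $v$ when $I$ is reversed. Each 2-opt move corresponds to two complementary arcs. So the Rayleigh quotient of $\mathcal L$ is
$$\frac{Q}{4\sum_xv(x)^2},\qquad Q=\sum_{x,I}(\nabla_Iv(x))^2.$$

Swapping positions $i$ and $j$ amounts to reversing the arc from $i$ to $j$ and then reversing its interior. Sum over ordered pairs $(i,j)$ and use $(a+b)^2\le2a^2+2b^2$. This shows that the Rayleigh quotient of the swap Laplacian is at most four times that of $\mathcal L$.

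Relabeling the cities commutes with $\mathcal L$, so each eigenspace is a sum of irreducible representations. By the result of [6] stated in Section 3, the swap Laplacian is at least $5(N-4)$ on every partition whose first row is at most $N-5$. For large $N$ we have $5(N-4)/4\ge1.2N$. So an irreducible subspace with eigenvalue below $1.2N$ has first row at least $N-4$. By the branching rule, it contains a nonzero function that depends only on the positions of four *marked* cities.

Let $V$ be the $\mathcal L$-invariant space of all such functions. It contains the constants and the six indicators of edges between marked cities. These span a seven-dimensional invariant subspace, with eigenvalues $0$ and $N-1$.

It suffices to find a subspace of $V$ of codimension at most seven on which the Rayleigh quotient is at least $1.5N$. By the min-max principle, those seven dimensions then contain every eigenfunction in $V$ with eigenvalue below $1.2N$. Each irreducible subspace in question therefore contains a nonzero TSP cost. Since the TSP costs are invariant under relabeling, it consists entirely of TSP costs.

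From now on $x$ ranges over placements of the four marked cities, which does not change the Rayleigh quotient. Fix a large integer $K$. Call the gap between two consecutive marked cities *short* if it has at most $K$ edges. Let $k(x)$ be the total number of edges in short gaps.

**2) Short gaps are quickly destroyed.** Consider the arcs that end at one edge of a short gap and at one edge farther than $K$ from every marked city. There are at least $2k(x)(N-O(K))$ of them. Reversing any one of them lowers the number of short gaps by one.

Conversely, a reversal can raise the number of short gaps only if both its ends are within $K$ of marked cities. From any placement there are $O(K^2)$ such arcs.

Each reversal of the first kind is counted twice in $Q$, once in each direction. Apply $(a-b)^2\ge(1-\epsilon)a^2-b^2/\epsilon$ with $\epsilon=N^{-1/2}$ to get
$$Q/4\ge(1-o(1))N\sum_xk(x)v(x)^2-o(N)\sum_xv(x)^2. \tag{14}$$

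**3) The placements with $k\le1$.** These fall into seven classes. One has no short gap. In each of the other six, a specified pair of marked cities is adjacent and no other gap is short. Our subspace consists of those $v\in V$ that have mean zero on each class.

Fix a class. Call each marked city a *block*, except that an adjacent pair forms a single block. There are $b=3$ or $b=4$ blocks. A *relocation* moves one block, mirror-reversed, to a place more than $2K+1$ positions away, without leaving the class.

A relocation can be carried out by two reversals in $K$ different ways. For $1\le j\le K$, enlarge the old and new places by $j$ positions on each side. The two resulting intervals are disjoint and contain no other marked city. Reverse the arc running clockwise from the start of the old interval to the end of the new one. Then reverse the arc strictly between the two intervals.

Either of these reversals, together with the placement on which it acts, determines both the relocation and $j$. Therefore
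$$K\sum_{\text{relocations }x\to y}(v(x)-v(y))^2\le4Q.$$

Call two placements in the class *compatible* if every block of one is more than $2K+1$ positions from every block of the other. If there is an adjacent pair, we also require its two orientations to be opposite. Compatible placements are joined by $b$ relocations, performed in a fixed order of the blocks. A given relocation is used by at most $N^{b-1}$ ordered compatible pairs. So
$$\sum_{x,y\text{ compatible}}(v(x)-v(y))^2\le16N^{b-1}Q/K. \tag{15}$$

For each orientation there are $(1-o(1))N^b$ placements. (The class with no adjacent pair counts as having one orientation.) Any two placements with the same orientation are both compatible with $(1-o(1))N^b$ others. Averaging over this intermediate placement, the sum of $(v(x)-v(x'))^2$ over equally oriented pairs is at most 8 times the left side of Eq. (15).

By reflection invariance, $v$ has mean zero on each orientation. So that sum equals $(2-o(1))N^b\sum_{x\in\text{class}}v(x)^2$. Adding the seven classes gives
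$$\sum_{x:\,k(x)\le1}v(x)^2\le\frac{C_0\,Q}{KN}, \tag{16}$$
where $C_0$ is an absolute constant and $N$ is large in terms of $K$.

**4) Conclusion.** Use Eq. (16) where $k\le1$ and Eq. (14) where $k\ge2$. This gives
$$(1-o(1))\sum_xv(x)^2\le\frac{Q}{4N}\Big(\frac{4C_0}{K}+\frac12+o(1)\Big).$$
For $K$ large enough, and then $N$ large enough, the Rayleigh quotient is at least $1.5N$. QED.

## B Proof related to the largest values of the condensate

Take independent standard normal weights $\omega$ in the last column of the table in Section 3. Let $Y$ be the resulting cost function divided by $\sqrt N$. Each $Y(x)$ is then standard normal. The mean $\bar Y$ of $Y$ over $\mathcal X$ has variance $0$, $1/N$ or $2/(N-1)$ in the three cases.

In each case $U$ is irreducible under a symmetry group that preserves the distribution of $Y$:

i) on bit strings, signed permutations of the coordinates;

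ii) on permutations, left and right multiplication;

iii) on tours, relabeling of the cities. Edge weights decompose into the representations $(N)$, $(N-1,1)$ and $(N-2,2)$. The first two consist of the weights $\omega_{ab}=\alpha_a+\alpha_b$, which give constant costs.

By Schur's lemma, $Y-\bar Y$ is an isotropic Gaussian in $U$. Since $D\to\infty$, its squared norm is $(1+o(1))n$. We may therefore take $u=(1+o(1))(Y-\bar Y)$, with a single scalar factor, and prove Lemma 2 for $Y$.

With probability tending to 1, all weights have absolute value at most $3\sqrt{\ln N}$. One move then changes $Y$ by $o(1)$. By Eq. (8), $\sum_yA^9(x,y)^2=O(N^{-9})$. By the Cauchy–Schwarz inequality, more than $N^8$ points lie within nine moves of the maximizer of $Y$. This proves the first claim of the lemma.

**Bit strings.** Put $M(x)=\sum_i\omega_ix_i$ and fix $0<\beta<\infty$. By the law of large numbers,
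$$\sum_xe^{\beta M(x)}=\exp\big(N[h(\beta)+\beta\lambda(\beta)+o(1)]\big).$$
So at most $e^{N(h(\beta)+o(1))}$ points have $M\ge N\lambda(\beta)$.

Under the distribution proportional to $e^{\beta M}$ the bits are independent, and Chebyshev's inequality gives $M/N=\lambda(\beta)+o(1)$. So at least $e^{N(h(\beta)-o(1))}$ points have $M\ge N(\lambda(\beta)-o(1))$.

Continuity and strict monotonicity of $h$ and $\lambda$ now give the claim for $0<s<1$. For $s=0$, use $\max M=\sum_i|\omega_i|$.

**Permutations and tours.** The expected number of points with $Y\ge b\ge0$ is at most $ne^{-b^2/2}$. This gives the upper bound.

For the lower bound, fix $0\le s<1$ and a small $\epsilon>0$. Build a permutation row by row, or a tour city by city from a fixed start. In each of the first $\lfloor(1-\epsilon)N\rfloor$ steps, choose uniformly among the $k=\lceil N^s\rceil$ available options of largest weight. Then complete the solution by any fixed rule.

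Each of these steps examines at least $\epsilon N$ weights that have not been examined before. With probability $1-o(1)$, the $k$th largest of them is at least $(\sqrt{2(1-s)}-\epsilon)\sqrt{\ln N}$. So only $o(N)$ of the steps fall short of that value. All weights are at least $-3\sqrt{\ln N}$, and $\ln n\sim N\ln N$. Hence, with probability tending to 1, the solution has
$$Y\ge\big(\sqrt{1-s}-O(\epsilon)\big)\sqrt{2\ln n}.$$

It follows that, with probability tending to 1 over the weights, at least half of the $k^{\lfloor(1-\epsilon)N\rfloor}=n^{s(1-\epsilon)+o(1)}$ sequences of choices achieve this bound. Each solution arises from at most two sequences. Letting $\epsilon\to0$ and using the continuity of $q$ completes the proof. QED.
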